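# The Orders at Which a Trace Hierarchy Has Constant Trace

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sets of orders at which the semidefinite relaxations of a noncommutative trace minimization problem can have the constant trace property. For constraints of degree at most three, the property holds at every order or at none. One quartic constraint suffices to realize any subset of $\{2,3,\dots\}$. With rational coefficients, the sets that occur are exactly those decided by a linear matrix inequality constructed in time $2^{O(k)}$ from the order $k$. In particular, there is a problem whose $k$-th relaxation has constant trace if and only if $k$ is prime.

**Keywords:** noncommutative polynomial optimization, trace optimization, constant trace property, semidefinite programming, KMS states, undecidability

## 1 Introduction

The minimal trace of a *noncommutative (nc) polynomial* under polynomial constraints can be bounded from below by a hierarchy of *semidefinite programs* (SDP) [2]. The relaxation of order $k$ has size exponential in $k$, which makes first order solvers attractive. Several of them, such as CGAL [15], work best when the matrix variable has the same trace at all feasible points. A relaxation that can be put in this form by a change of basis has the *constant trace property* (CTP).

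Mai, Lasserre, Magron and Wang [9] proved that a ball constraint gives CTP at all orders of the commutative hierarchy. Mai, Bhardwaj and Magron [8] proved the same for the nc eigenvalue and trace hierarchies. More recently, Henrion, Ibrahim and Magron [6] showed that, at a fixed order of the commutative hierarchy, the underlying certificate exists exactly when the feasible set of the relaxation is compact.

These results concern either a single order or hypotheses that cover all orders at once. We ask how the orders are related: *which sets of integers occur as the set of orders at which a trace hierarchy has CTP?* For commuting variables, CTP passes from each order to the next (Remark 3.4). For the trace hierarchy we give two complete answers.

First, with real coefficients, the sets that occur are $\{1,2,\dots\}$ and all subsets of $\{2,3,\dots\}$ (Theorem 4.2). Each such subset is obtained from the nc cube in a bounded number of variables by adding one redundant quartic inequality. Degree four is the least possible (Proposition 3.3).

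Second, with rational coefficients, CTP at order $k$ is a linear matrix inequality that can be written down in time $2^{O(k)}$, and we prove that this is the only restriction (Theorem 5.1). It follows that CTP at all orders, at some order, and at all large orders are undecidable properties.

The main step is a finite set of homogeneous relations that detects the order of the relaxation. The order acts as the inverse temperature of a KMS state on a Cuntz algebra [12], and the variables behave like elements of Haagerup's space $L^{2k}$ [5]. Our proofs are elementary and do not invoke these theories. The results are analogous to the theorem of Bratteli, Elliott and Herman [1] that every closed set is the set of inverse temperatures of some C\*-dynamical system. The encoding of a Turing machine by relations $r$ and a sum $\sum r^*r$ appears in [11, 4], where it is used to prove undecidability of positivity and of strict bounds on optimal values.

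## 2 Definitions & preliminaries

### 2.1 Noncommutative polynomials

Let $\mathbb R\langle\underline X\rangle$ be the free algebra on symmetric letters $X_1,\dots,X_n$, with the involution $*$ that reverses words. The subscript $d$ in $\mathbb R\langle\underline X\rangle_d$ bounds the degree, and $|w|$ is the length of a word $w$. We put $\mathbb N^{\ge j}=\{j,j+1,\dots\}$.

We also use complex free $*$-algebras $\mathbb C\langle\mathcal A\rangle$. Here the *alphabet* $\mathcal A$ is a finite set with an involution. A letter that is not declared hermitian comes with a second letter as its adjoint.

The following theorem of the alternative is standard.

**(Alt)** A linear space of real symmetric matrices contains no nonzero positive semidefinite (psd) matrix if and only if it is orthogonal to a positive definite (pd) matrix.

### 2.2 Trace minimization

Let $\mathfrak g\ni1$ and $\mathfrak h$ be finite sets of symmetric elements of $\mathbb R\langle\underline X\rangle$. They stand for the constraints $g(\underline A)\succeq0$ and $h(\underline A)=0$. Let $k_{\min}$ be the least $k\ge1$ such that all constraints have degree at most $2k$. The objective will play no role.

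For $k\ge k_{\min}$, a linear functional $L$ on $\mathbb R\langle\underline X\rangle_{2k}$ and a constraint $g$, set $k_g=k-\lceil\deg g/2\rceil$ and
$$\mathbf M_{k_g}(gL)=\big(L(u^*gv)\big)_{|u|,|v|\le k_g},\qquad \mathbf D_k(L)=\operatorname{diag}\big(\mathbf M_{k_g}(gL)\big)_{g\in\mathfrak g}.$$
Let $\mathcal T_k$ be the space of those $L$ that satisfy $L(w^*)=L(w)$, $L(uv)=L(vu)$, and $\mathbf M_{k_h}(hL)=0$ for $h\in\mathfrak h$. The trace relaxation of order $k$ [2, 8] has feasible set
$$\mathcal F_k=\{L\in\mathcal T_k: L(1)=1,\ \mathbf D_k(L)\succeq0\}.$$
We assume throughout that every $\mathcal F_k$ is nonempty, as it is for a feasible problem.

## 3 CTP for trace hierarchies

In this section we reduce CTP to a question about homogeneous quadratic relations. We then show that such relations can detect the order.

### 3.1 Constant trace orders

**Definition 3.1.** We write $\mathrm{CT}(\mathfrak g,\mathfrak h)$ for the set of $k\ge k_{\min}$ for which there are $a_k>0$ and $\mathbf P_k\succ0$, with the block structure of $\mathbf D_k$, such that
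$$\operatorname{Tr}\big(\mathbf P_k\mathbf D_k(L)\mathbf P_k\big)=a_k\qquad\text{for all }L\in\mathcal F_k.$$

The definition in [8] serves the eigenvalue and trace hierarchies simultaneously, and so requires this identity to hold without the equations $L(uv)=L(vu)$. It is therefore a sufficient condition for ours, which uses all constraints of the relaxation.

A *recession direction* of order $k$ is a nonzero $L\in\mathcal T_k$ with $L(1)=0$ and $\mathbf D_k(L)\succeq0$. The next lemma is the tracial counterpart of [6, Proposition 3.2].

**Lemma 3.2.** *For $k\ge k_{\min}$ the following are equivalent:*

1. *$k\in\mathrm{CT}(\mathfrak g,\mathfrak h)$;*
2. *$\mathcal F_k$ is bounded;*
3. *there is no recession direction of order $k$;*
4. *some pd matrix is orthogonal to $\mathcal V_k=\{\mathbf D_k(L):L\in\mathcal T_k,\ L(1)=0\}$.*

*Moreover, a recession direction of order $k$ vanishes in degrees below $2k$.*

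*Proof.* The map $\mathbf D_k$ is injective and psd matrices of fixed trace are bounded, so (1) implies (2). Since $\mathcal F_k\neq\emptyset$, (2) implies (3). By (Alt), (3) implies (4).

Given (4), let $\mathbf G\succ0$ be the block diagonal part of the pd matrix. There is then a number $a_k$ with $\langle\mathbf G,\mathbf D_k(L)\rangle=a_kL(1)$ on $\mathcal T_k$. Evaluation at a feasible point gives $a_k>0$, and we take $\mathbf P_k=\mathbf G^{1/2}$.

Now let $L$ be a recession direction. If $L(v^*v)=0$, then row $v$ of $\mathbf M_k(L)$ vanishes. For $|v|\le k-2$ this row contains $L(v^*X_j^2v)$. By induction from $v=1$, all rows with $|v|<k$ vanish. ∎

**Proposition 3.3.** *If all constraints have degree at most three, then $\mathrm{CT}(\mathfrak g,\mathfrak h)$ is $\emptyset$ or $\mathbb N^{\ge k_{\min}}$.*

*Proof.* Let $L$ be a recession direction of order $k$. The matrix with entries $C_{ij}=\sum_{|u|=k-1}L(u^*X_iX_ju)$ is psd and nonzero. If a quadratic constraint has leading form $\sum c_{ij}X_iX_j$, then $\sum c_{ij}C_{ij}\ge0$, with equality for members of $\mathfrak h$.

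As in Tsirelson's construction [14], linear combinations of anticommuting real symmetric involutions give symmetric matrices with $\mathbf A_i\mathbf A_j+\mathbf A_j\mathbf A_i=2C_{ij}\mathbf I$. At $\underline A$ the leading form equals $(\sum c_{ij}C_{ij})\mathbf I$.

For any $k'\ge k_{\min}$, put $L'(w)=\operatorname{Tr}w(\underline A)$ if $|w|=2k'$, and $L'(w)=0$ on shorter words. The localizing matrices of constraints of odd degree vanish at $L'$. Hence $L'$ is a recession direction of order $k'$. ∎

*Remark 3.4.* For commuting variables and $k\ge k_{\min}$, a recession direction $L$ of order $k+1$ gives the recession direction $p\mapsto L(p\sum x_j^2)$ of order $k$. So in that setting CTP passes to higher orders, whatever the degrees.

### 3.2 Homogeneous systems

A *system* is a finite set $R$ of homogeneous quadratic elements of some $\mathbb C\langle\mathcal A\rangle$. For $k\ge2$, a *$k$-trace* of $R$ is a nonzero linear functional $\Lambda$ on the homogeneous polynomials of degree $2k$ such that
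$$\Lambda(uv)=\Lambda(vu),\qquad\Lambda(p^*p)\ge0,\qquad\Lambda(rw)=0\quad(r\in R).$$
Polarization gives $\Lambda(p^*)=\overline{\Lambda(p)}$, so $\Lambda$ vanishes on the degree $2k$ part of the $*$-ideal generated by $R$. Let $\operatorname{Sp}(R)\subseteq\mathbb N^{\ge2}$ be the set of $k$ for which a $k$-trace exists.

**Lemma 3.5.** *For any systems $R_1,R_2$ there is a system $R$ with $\operatorname{Sp}(R)=\operatorname{Sp}(R_1)\cup\operatorname{Sp}(R_2)$.*

*Proof.* Use disjoint alphabets, and add to $R_1\cup R_2$ all products of two letters from different alphabets. A $k$-trace of $R$ vanishes on mixed words, so one of its two restrictions is nonzero. Conversely, a $k$-trace of $R_i$ extends by zero. ∎

For a homogeneous quartic sum of hermitian squares $q\in\mathbb R\langle\underline X\rangle$, let
$$\mathfrak g_q=\{1,\ 1\pm X_1,\ \dots,\ 1\pm X_n,\ 1-q\}.$$
We call $q\ne0$ *redundant* if $q(\underline A)\preceq\mathbf I$ for all tuples of self-adjoint contractions. In that case $\mathfrak g_q$ describes the nc cube.

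**Proposition 3.6.** *For every system $R$ on $\nu\ge1$ letters there is a redundant $q$ in $4\nu$ variables with*
$$\mathrm{CT}(\mathfrak g_q,\emptyset)=\mathbb N^{\ge2}\setminus\operatorname{Sp}(R).$$
*If $R$ has rational coefficients, then $q$ is rational and computable from $R$.*

*Proof.* After passing to real and imaginary parts, we may assume that the letters $Y_1,\dots,Y_\nu$ are hermitian. Let $\sigma_0=\mathbf I_2$, and let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. Define a real $*$-homomorphism
$$\pi:\mathbb R\langle\underline X\rangle\to\mathbb C\langle\underline Y\rangle\otimes M_2(\mathbb C),\qquad X_{j,a}\mapsto Y_j\otimes\sigma_a .$$

Its kernel is generated by the binomials $X_{j,a}X_{j',a'}\mp X_{j,c}X_{j',c'}$ for which $\sigma_a\sigma_{a'}=\pm\sigma_c\sigma_{c'}$. Indeed, up to sign, these binomials let us swap neighbouring second indices and replace two equal neighbours by $0,0$. Every word thus reduces to one whose second indices are a strictly increasing sequence from $\{1,2,3\}$ followed by zeros. The images of such words are independent over $\mathbb R$, because the eight corresponding products form a real basis of $M_2(\mathbb C)$.

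Since $\sigma_1\sigma_2=i\sigma_3$, each homogeneous $p\in\mathbb C\langle\underline Y\rangle$ of degree at least two has a homogeneous lift $\tilde p$ with $\pi(\tilde p)=p\otimes\sigma_3$. Let $\tilde R$ consist of the binomials and the lifts $\tilde r$ for $r\in R$. Put $q=\varepsilon\sum_{\rho\in\tilde R}\rho^*\rho$, with a rational $\varepsilon>0$ small enough to make $q$ redundant.

By Lemma 3.2, a recession direction of order $k$ is a nonzero, symmetric, cyclic functional $L$, supported in degree $2k$ and nonnegative on hermitian squares, such that $L(p^*qp)\le0$ whenever $\deg p\le k-2$. By the Cauchy–Schwarz inequality and cyclicity, the last condition says exactly that $L$ vanishes on the ideal generated by $\tilde R$.

If $\Lambda$ is a $k$-trace of $R$, then $\operatorname{Re}(\Lambda\otimes\operatorname{Tr})\circ\pi$ is such a functional.

Conversely, such an $L$ factors as $L'\circ\pi$. For a word $w$ of length $2k$, both $w\otimes1$ and $iw\otimes1$ are images of words, since $\sigma_1\sigma_2\sigma_3=i$. Let $\Lambda$ be the complex linear functional with $\operatorname{Re}\Lambda(p)=L'(p\otimes1)$.

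Rotating those words rotates $w$ and preserves the scalar product of Pauli matrices, so $\Lambda$ is cyclic. It is hermitian because $L$ is symmetric. Furthermore,
$$\Lambda(p^*p)=L(\tilde p^*\tilde p)\ge0,\qquad\operatorname{Re}\Lambda(rp)=L(\tilde r\tilde p)=0$$
for all complex $p$ of the appropriate degrees. Finally, $L(u^*u)>0$ for some word $u$, and $\pi(u^*u)$ has the form $w^*w\otimes1$. Hence $\Lambda\ne0$. ∎

### 3.3 Relations that detect the order

A nonzero matrix solution of $R$ gives a $k$-trace for every $k$. To separate the orders we need functionals of another kind.

A *presentation* $\mathcal P$ is a finite set of relations in $\mathbb C\langle\mathcal A\rangle$, where $\mathcal A$ contains hermitian letters $e$ and $z$. We require that each relation has degree at least two, and that each of its monomials contains a letter other than $z$. Fix an integer $b\ge2$ and put
$$\beta=b^2,\qquad z_k=\beta^{-k}.$$

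**Definition 3.7.** A *$k$-model* of $\mathcal P$ is a solution of the relations by contractions on a Hilbert space of dimension at most $\beta^k$, in which $e$ is a rank one projection and $z=z_k\mathbf I$.

A *$k$-state* of $\mathcal P$ is a linear functional $\varphi$ on $\mathbb C\langle\mathcal A\rangle_{2k}$ that is nonnegative on hermitian squares and satisfies $\varphi(e)=1$ and
$$\varphi(urv)=0\qquad\text{for }r\in\mathcal P\cup\{e^2-e,\ z-z_k\},\quad|u|+\deg r+|v|\le2k .$$

**Theorem 3.8.** *For every $\mathcal P$ and $b$ there is a single system $R$ such that, for all $k\ge2$,*
$$\mathcal P\text{ has a $k$-model}\ \Longrightarrow\ k\in\operatorname{Sp}(R)\ \Longrightarrow\ \mathcal P\text{ has a $k$-state}.$$
*The number of letters of $R$ depends only on $|\mathcal A|$ and the largest degree in $\mathcal P$. If $\mathcal P$ is rational, then $R$ is rational and computable.*

*Proof. Step 1: auxiliary relations.* For each word $w$ of length between two and the largest degree in $\mathcal P$, add a letter $[w]$. Put $[x]=x$ for letters $x$, and add the relations $[xw]=x[w]$. In the old relations, replace each monomial $xw$ with $|w|\ge2$ by $x[w]$. All relations now have degree at most two. Each old relation $r$ is a combination of terms $ur'v$, with $r'$ new and $|u|+|v|+2\le\deg r$.

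Add a letter $V$ and a hermitian letter $x_0$. Call the resulting alphabet $\mathcal B$, put $\kappa=|\mathcal B|$, and add the relations
$$e^2=e,\qquad e-z=V^*V-VV^*,\qquad zx=xz\ \ (x\in\mathcal B),\qquad\sum_{x\in\mathcal B}x^*x=\kappa.\tag{3.1}$$

A $k$-model extends to a solution of all these relations on $\mathbb C^N$, where $N=\beta^k$. To see this, pad all matrices with zeros, except that $z$ remains $z_k\mathbf I$. Choose an orthonormal basis with $e=\xi_1\xi_1^*$, and set $V\xi_j=\sqrt{1-j/N}\,\xi_{j+1}$. Then $V^*V-VV^*=e-1/N$. The last relation is solved by taking a square root for $x_0$.

*Step 2: the system.* The letters of $R$ are $\hat x$ for $x\in\mathcal B$, with the induced involution, together with a hermitian letter $\Delta$ and a letter $U$. Homogenize the relations of Step 1 by $xx'\mapsto\hat x\hat x'$, $x\mapsto\hat x\Delta$ and $1\mapsto\Delta^2$. Then add
$$\Delta\hat x=\hat x\Delta,\qquad b\Delta U=U\Delta,\qquad b\hat zU=U\hat z,\qquad U^*U=\Delta^2,\qquad UU^*=\beta\hat e^2.\tag{3.2}$$

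*Step 3: from a $k$-model to a $k$-trace.* Let $\mathcal H_j=(\mathbb C^N)^{\otimes j}$, and let $\Pi_j$ be the projection of $\bigoplus_{i\ge1}\mathcal H_i$ onto $\mathcal H_j$. For $\eta\in\mathcal H_j$ define
$$\Delta\eta=b^{-j}\eta,\qquad\hat x\eta=b^{-j}(x\otimes\mathbf I)\eta,\qquad U\eta=b^{-j}\,\xi_1\otimes\eta .$$
All relations of $R$ hold on $\mathcal H_j$ for $j\ge2$.

Let $w$ be a word of length $2k$ and let $j>2k+1$. When applied to $\mathcal H_j$, the word never reaches $\mathcal H_1$ and never touches the last tensor factor. Therefore
$$\Pi_{j+1}w\Pi_{j+1}=b^{-2k}\,(\Pi_jw\Pi_j)\otimes\mathbf I_N .$$
Since $Nb^{-2k}=1$, the number $\Lambda(w)=\operatorname{Tr}(\Pi_jw\Pi_j)$ does not depend on $j>2k+1$.

The functional $\Lambda$ is nonnegative on hermitian squares, vanishes on multiples of the relations, and satisfies $\Lambda(\Delta^{2k})=1$. Each letter $Y$ shifts the level by a fixed amount, say $\Pi_jY=Y\Pi_{j'}$. Hence $\operatorname{Tr}(\Pi_jYw\Pi_j)=\operatorname{Tr}(\Pi_{j'}wY\Pi_{j'})$ for $|w|=2k-1$. Taking $j$ large shows that $\Lambda$ is cyclic.

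*Step 4: from a $k$-trace to a $k$-state.* Let $\Lambda$ be any $k$-trace of $R$, and write $\|p\|^2=\Lambda(p^*p)$ in degree $k$. Modulo $R$, the letter $\Delta$ commutes with every letter $Y$ up to a nonzero factor, and $\beta\kappa\Delta^2-Y^*Y$ is a sum of hermitian squares. So $\|Yw\Delta^i\|$ is at most a constant times $\|w\Delta^{i+1}\|$. By iteration, the norm of every word is at most a constant times $\|\Delta^k\|$. As $\Lambda\neq0$, we get $\Lambda(\Delta^{2k})>0$.

For a word $w$ over $\mathcal B$ with $|w|\le2k$, put $\psi(w)=\Lambda(\hat w\Delta^{2k-|w|})$. Then $\psi(1)>0$, and $\psi$ is cyclic and nonnegative on hermitian squares. Also $\psi(urv)=0$ for each relation $r$ of Step 1 when $|u|+|v|\le2k-2$. For $j=0,1$, cyclicity and (3.2) give
$$\beta\,\psi(ez^j)=\Lambda\big(UU^*\hat z^j\Delta^{2k-2-j}\big)=\Lambda\big(U^*\hat z^j\Delta^{2k-2-j}U\big)=b^{2-2k}\,\psi(z^j).$$
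On the other hand, (3.1) and cyclicity give $\psi(ez^j)=\psi(z^{j+1})$. Thus $\psi(z^{j+1})=z_k\psi(z^j)$ for $j=0,1$. With $\zeta=z-z_k$, it follows that
$$\psi(e)=z_k\psi(1)>0,\qquad\psi(\zeta^2)=0 .$$
For $j<k$, the relations (3.1) now yield $\sum_{|u|=j}\psi(u^*\zeta^2u)=\kappa^j\psi(\zeta^2)=0$. By the Cauchy–Schwarz inequality and cyclicity, $\psi(u\zeta v)=0$ whenever $|u|+|v|<2k$. So $\psi/\psi(e)$ restricts to a $k$-state of $\mathcal P$. ∎

**Corollary 3.9.** *Let $S\subseteq\mathbb N^{\ge2}$. Suppose that for each $k\ge8$, the presentation $\mathcal P$ has a $k$-model if $k\notin S$ and has no $k$-state if $k\in S$. Then $S=\mathrm{CT}(\mathfrak g_q,\emptyset)$ for a redundant $q$, which is rational if $\mathcal P$ is. The number of variables is bounded in terms of $|\mathcal A|$ and the degrees in $\mathcal P$.*

*Proof.* Add a letter $c$ and the relation $(z_8-z)e=c^*c$. This excludes $k$-states for $k<8$. For $k\ge8$, models extend by $c=\sqrt{z_8-z_k}\,e$. Theorem 3.8 then gives a system with $\operatorname{Sp}(R)=\mathbb N^{\ge8}\setminus S$.

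Applied to the single relation $(z-z_j)e=0$, the same theorem gives a system with $\operatorname{Sp}(R)=\{j\}$. Adjoin these systems for $j\in\{2,\dots,7\}\setminus S$ by Lemma 3.5, and apply Proposition 3.6. ∎

## 4 CTP with real coefficients

From now on $k\ge8$ and $m=k-6$. We first convert the number $z_k$ into the word length $m$.

### 4.1 A clock

Let $\Sigma$ be a finite set with $|\Sigma|<b$. Take a hermitian letter $K$ and letters $l_a$ for $a\in\Sigma$, with the relations
$$Ke=e,\qquad\beta Kl_a=l_aK,\qquad(l_a^*l_{a'}-\delta_{aa'})(K-z^2)K=0.\tag{4.1}$$
For a string $u=a_1\cdots a_j$ over $\Sigma$, put $l_u=l_{a_1}\cdots l_{a_j}$ and $\eta_u=l_ue$. We abbreviate $t=K-\beta^6z$.

The *standard $k$-model* of (4.1) has an orthonormal basis $(\xi_u)$ indexed by the strings of length at most $2k$. In it, $e$ projects onto $\xi_\emptyset$, and
$$K\xi_u=\beta^{-|u|}\xi_u,\qquad l_a\xi_u=\xi_{au}\quad(\text{zero if }|u|=2k).$$
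Its dimension is at most $(|\Sigma|+1)^{2k}\le\beta^k$. The kernel of $t$ is spanned by the $\xi_u$ with $|u|=m$, and the other eigenvalues of $t$ have modulus at least $z_k$. This gives the following fact.

**(Div)** In the standard model, an operator of norm at most $z_k$ that vanishes on $\ker t$ equals $Ht$ for some contraction $H$.

Given a $k$-state $\varphi$, put $\langle p,p'\rangle=\varphi(p'^*p)$ in degrees at most $k$, and write $p\equiv p'$ when $\|p-p'\|=0$. Multiples of relations are $\equiv0$ in these degrees. If $p\equiv0$ and $x$ is a letter with $\deg(xp)<k$, then $xp\equiv0$, because $\|xp\|^2=\langle p,x^*xp\rangle$. Thus in degrees at most $k-1=m+5$ we may calculate as in a representation. All uses of $\equiv$ below stay within this range.

**Lemma 4.1.** *For a $k$-state of a presentation containing (4.1), the $\eta_u$ with $|u|=m$ are orthonormal and satisfy $t\eta_u\equiv0$.*

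*Proof.* By induction, $K\eta_u\equiv\beta^{-|u|}\eta_u$ for $|u|\le m$. Since $\beta^6z_k=\beta^{-m}$, this proves the second claim. For $|u|<m$, the factor $(K-z^2)K$ acts on $\eta_u$ as a nonzero scalar, so $l_a^*l_{a'}\eta_u\equiv\delta_{aa'}\eta_u$. Orthonormality follows by induction from $\|e\|=1$. ∎

### 4.2 Every set occurs

**Theorem 4.2.** *There is an absolute constant $n_0$ such that every $S\subseteq\mathbb N^{\ge2}$ equals $\mathrm{CT}(\mathfrak g_q,\emptyset)$ for a redundant quartic $q$ in at most $n_0$ variables. The only other set of the form $\mathrm{CT}(\mathfrak g,\mathfrak h)$ is $\mathbb N^{\ge1}$.*

*Proof.* The map $\theta\mapsto3\theta^2-2$ sends each of the intervals $\pm[1/\sqrt3,1]$ onto $[-1,1]$. By compactness it has an orbit $(\theta_j)_{j\ge0}$ in $[-1,1]$ with $\theta_j<0$ when $j+6\in S$, and $\theta_j>0$ otherwise.

Let $b=2$ and let $\Sigma$ have one element, so that strings are identified with their lengths. Add to (4.1) a hermitian letter $y$, letters $G$ and $H$, and the relations
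$$ye=\theta_0e,\qquad yl=l(3y^2-2),\qquad zy=G^*G+Ht .$$

For a $k$-state, induction gives $y\eta_j\equiv\theta_j\eta_j$ for $j\le m$. By Lemma 4.1, $z_k\theta_m=\|G\eta_m\|^2\ge0$, and so $k\notin S$.

Conversely, let $k\notin S$. In the standard model put $y\xi_j=\theta_j\xi_j$ and $G=\sqrt{z_k\theta_m}\,\xi_m\xi_m^*$. Then (Div), applied to $zy-G^*G$, provides $H$. The first claim now follows from Corollary 3.9.

If $1\in\mathrm{CT}(\mathfrak g,\mathfrak h)$, then all constraints have degree at most two, so the set is $\mathbb N^{\ge1}$ by Proposition 3.3. This case occurs for the nc ball [8]. ∎

## 5 CTP with rational coefficients

The previous proof stores $S$ in one real coefficient. With rational coefficients, the relaxation itself has to compute $S$.

**Theorem 5.1.** *For $S\subseteq\mathbb N^{\ge2}$ the following are equivalent:*

1. *$S=\mathrm{CT}(\mathfrak g,\mathfrak h)\setminus\{1\}$ for some constraints with rational coefficients;*
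2. *$S=\mathrm{CT}(\mathfrak g_q,\emptyset)$ for some rational redundant quartic $q$;*
3. *there is an algorithm which, on input $k\ge2$, runs in time $2^{O(k)}$ and outputs integer symmetric matrices whose span contains a pd matrix if and only if $k\in S$.*

### 5.1 A normal form

We first move the running time in (3) into the SDP. This combines the standard simulation of machines by circuits [7] with that of circuits by linear inequalities [3].

**Lemma 5.2.** *Assume (3). There are a finite set $\Gamma$, a constant $B\ge1$, and length preserving maps $\phi_1,\phi_2,\phi_3$ on pairs of strings of equal length over $\Gamma$, computable in linear space, with the following property.*

*For $k\ge8$ and $J=\Gamma^{m-1}$, we have $k\notin S$ if and only if there is a real psd matrix $\mathbf Y$, indexed by $J$, with*
$$Y_{\phi_1(v,u)}-Y_{\phi_2(v,u)}-Y_{\phi_3(v,u)}=\delta_{vu}\qquad(u,v\in J).\tag{5.1}$$
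*In that case $\mathbf Y$ can be chosen with entries of modulus at most $B^k$.*

*Proof.* Let $\mathbf A_i$ be the output matrices. By (Alt), $k\notin S$ exactly when some $\mathbf Z\succeq0$ satisfies $\operatorname{Tr}\mathbf Z=1$ and $\langle\mathbf A_i,\mathbf Z\rangle=0$ for all $i$.

Choose an integer $\gamma$ such that $T=2^{\gamma k}$ exceeds the running time. Pad the matrices with zeros to size $T$. Add to the list the diagonal $0/1$ matrix supported on the new indices, and then zero matrices until there are $T$ in all. Solvability is unchanged.

After division by $2^T$, each entry has the form $\sum_{j=1}^T2^{-j}(\chi_j^+-\chi_j^-)$ with bits $\chi_j^\pm$. The table of these bits is computable in time $2^{O(k)}$. By the tableau construction [7], it is the output of a circuit of size $2^{O(k)}$, with constant inputs and AND and NOT gates, whose wiring is computable in space $O(k)$.

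Introduce a real unknown for each gate. Inputs and NOT gates give affine equations. For $\chi\in\{0,1\}$ and $|x|\le1$, the equation $p=\chi x$ is equivalent to McCormick's inequalities [10]
$$-\chi\le p\le\chi,\qquad\chi-1\le p-x\le1-\chi .$$
We impose these at the AND gates, which forces every gate unknown to its Boolean value by induction. We also use them to form the products of the output bits with the entries of $\mathbf Z$, which lie in $[-1,1]$.

The numbers $\langle\mathbf A_i,\mathbf Z\rangle$ and $\operatorname{Tr}\mathbf Z$ are then built by additions, subtractions and halvings, using Horner's rule and one new unknown per step. We require them to equal $0$ and $1$ respectively. After adding slack unknowns we have $2^{O(k)}$ affine equations, each with a bounded number of terms and bounded integer coefficients.

Write each unknown of unrestricted sign, and each entry of $\mathbf Z$, as a difference of two nonnegative unknowns. Add unknowns $x_0,x_1$ with
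$$x_0=x_0+x_0,\qquad x_1-x_0-x_0=1,$$
and use $x_1$ in place of the constant $1$ elsewhere. By naming partial sums, split all other equations into equations of the form $x=x'+x''$, in which all scalar unknowns are nonnegative. A solvable system has a solution with all values at most $2^{O(k)}$.

Regard $\mathbf Z$ as a principal block of a matrix $\mathbf Y$, and the scalar unknowns as further diagonal entries. The condition $\mathbf Y\succeq0$ implies all the positivity constraints. Conversely, it follows from them when the remaining entries are set to zero.

Since $k\le8(m-1)$, a large enough $\Gamma$ provides enough indices for every $k\ge8$. Assign the single inhomogeneous equation to all pairs $(u,u)$. Assign the others to the pairs with $u\ne v$, repeating $x_0=x_0+x_0$ as needed. Finding the three entries that occur in a given equation requires only the circuit wiring and arithmetic on indices, hence space $O(k)$. ∎

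### 5.2 Proof of Theorem 5.1

Clearly (2) implies (1). Assume (1). The space $\mathcal V_k$ of Lemma 3.2 has a rational description of size $2^{O(k)}$. Gaussian elimination produces an integer basis of its orthogonal complement in time $2^{O(k)}$. For $k<k_{\min}$ we output the zero matrix instead. This proves (3).

Now assume (3) and apply Lemma 5.2. Append an end marker $\#$ to each index, so that $J=\Gamma^{m-1}\#$.

*The machine.* Write a configuration of a one-tape Turing machine as $(v,s,u)$. Here $s$ is the state, $u$ lists the cells from the head rightwards, and $v$ lists the cells to the left of the head, nearest first. An instruction $(s,a)\to(s',a')$ acts by
$$(v,s,au)\to(a'v,s',u)\qquad\text{or}\qquad(cv,s,au)\to(v,s',ca'u),$$
according to whether it moves right or left.

By tape compression there is a deterministic machine, with tape alphabet $\Sigma\supseteq\Gamma\cup\{\#\}$ and states including $s_0,s_1,s_2,s_3$, that behaves as follows. For $u,v\in J$ and $i=1,2,3$, it runs from $(v,s_i,u)$ to $(v',s_0,u')$, where $(v',u')=\phi_i(v,u)$, without leaving these $2m$ cells. The state $s_0$ has no instructions. Choose $b$ with $b^2\ge4B(|\Sigma|+1)^2$.

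*The presentation.* We turn the instructions into relations in the manner of Post [13]. Add to (4.1) a hermitian letter $P$, a letter $Q_s$ for each state, letters $G,H_1,H_2$, and the relations
$$Pl_\#e=l_\#e,\qquad Pl_a=l_aP\quad(a\in\Gamma),\tag{5.2}$$
$$Q_sl_a=l_{a'}^*Q_{s'}\ \ \text{(right moves)},\qquad l_c^*Q_sl_a=Q_{s'}l_cl_{a'}\ \ \text{(left moves, }c\in\Sigma),\tag{5.3}$$
$$Q_{s_0}=G^*G+H_1t,\tag{5.4}$$
$$P(Q_{s_1}-Q_{s_2}-Q_{s_3}-z^2)P=H_2t.\tag{5.5}$$

*A $k$-state forces $k\notin S$.* For $|u|+|v|=2m$, put $F(v,s,u)=\varphi(e\,l_v^*Q_sl_u\,e)$. The argument has degree $2m+3\le2k$, so by (5.3) the function $F$ is constant along runs of the machine.

For $u,v\in J$, let $Y_{vu}=z_k^{-2}F(v,s_0,u)$. By (5.4) and Lemma 4.1, $Y_{vu}=z_k^{-2}\langle G\eta_u,G\eta_v\rangle$, so $\mathbf Y$ is hermitian and psd.

By (5.2), $P\eta_u\equiv\eta_u$ for $u\in J$. Apply (5.5) to $\eta_u$ and pair the result with $\eta_v$. Lemma 4.1 gives
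$$F(v,s_1,u)-F(v,s_2,u)-F(v,s_3,u)=z_k^2\,\delta_{vu}.$$
Since $F(v,s_i,u)=z_k^2Y_{\phi_i(v,u)}$, the real part of $\mathbf Y$ is a psd solution of (5.1). Hence $k\notin S$.

*If $k\notin S$, there is a $k$-model.* Take the bounded solution $\mathbf Y$ of Lemma 5.2. For an arbitrary configuration, set $F(v,s,u)=z_k^2Y_{v'u'}$ if the run from $(v,s,u)$ reaches a configuration $(v',s_0,u')$ with $u',v'\in J$. Set $F(v,s,u)=0$ otherwise, which includes runs that loop or get stuck. By determinism, $F$ is invariant under every step. It vanishes unless $|u|+|v|=2m$.

In the standard model, define $\langle Q_s\xi_u,\xi_v\rangle=F(v,s,u)$. Let $P$ project onto the span of those $\xi_u$ for which $u$ is a string over $\Gamma$ followed by $\#$. Then (5.2) holds. So does (5.3), by the invariance of $F$; the truncation at length $2k>2m$ affects only zero entries. By the choice of $b$,
$$\|Q_s\|\le(|\Sigma|+1)^{2k}B^kz_k^2\le z_k/4 .$$

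Let $\Pi$ be the projection onto $\ker t$. It commutes with $P$ and with each $Q_s$. The operator $Q_{s_0}\Pi$ is $z_k^2\mathbf Y$ extended by zero, and we let $G$ be its square root.

Now $Q_{s_0}-G^*G$ vanishes on $\ker t$, and by (5.1) so does the left side of (5.5). Both operators have norm at most $z_k$, so (Div) provides $H_1$ and $H_2$.

Corollary 3.9 now gives (2). ∎

### 5.3 Verifying CTP

**Corollary 5.3.** *Every $S\subseteq\mathbb N^{\ge2}$ for which membership of $k$ is decidable in time $2^{O(k)}$ equals $\mathrm{CT}(\mathfrak g_q,\emptyset)$ for a rational redundant quartic $q$. The primes, the squares and the even numbers in $\mathbb N^{\ge2}$ are examples.*

*Proof.* In Theorem 5.1(3), output the $1\times1$ matrix $1$ if $k\in S$, and $0$ otherwise. ∎

**Corollary 5.4.** *Given a rational quartic $q$, deciding whether the trace hierarchy of $\mathfrak g_q$ has CTP*

- *at every order is $\Pi^0_1$-complete;*
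- *at some order is $\Sigma^0_1$-complete;*
- *at all large orders is $\Sigma^0_2$-complete.*

*Hardness holds already for redundant $q$.*

*Proof.* CTP at a given order is decidable by Lemma 3.2 and real quantifier elimination. This gives the upper bounds.

The construction of $q$ in Theorem 5.1 is effective, given the algorithm and its time bound. For a Turing machine $M$, apply Corollary 5.3 to the sets of $k\ge2$ such that, respectively, $M$ has not halted within $k$ steps, $M$ has halted within $k$ steps, and $M$ prints nothing at step $k$. This reduces to our three problems the complete problems of non-halting, of halting, and of printing only finitely often. ∎

## 6 Conclusion

We have classified the sets of orders at which a trace hierarchy has constant trace, over both the reals and the rationals. By Lemma 3.2, these are also the possible sets of orders at which the relaxation has a bounded feasible set.

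Up to degree three, a test at the lowest order settles all orders. From degree four on, the answers at some orders imply nothing in general about the others, even when the domain is the nc cube. A structural hypothesis such as the ball constraint of [8] therefore cannot be replaced by an algorithm that recognizes all trace hierarchies with CTP.

Our examples use many variables, and we have not tried to minimize $n_0$. We do not know whether Theorem 4.2 holds with two variables.

## References

[1] O. Bratteli, G. A. Elliott and R. H. Herman. On the possible temperatures of a dynamical system. *Comm. Math. Phys.* 74, 1980.

[2] S. Burgdorf, I. Klep and J. Povh. *Optimization of Polynomials in Non-Commuting Variables.* Springer, 2016.

[3] D. Dobkin, R. J. Lipton and S. Reiss. Linear programming is log-space hard for P. *Inform. Process. Lett.* 8, 1979.

[4] M. Fanizza, L. Kroell, A. Mehta, C. Paddock, D. Rochette, W. Slofstra and Y. Zhao. The NPA hierarchy does not always attain the commuting operator value. arXiv:2510.04943, 2025.

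[5] U. Haagerup. $L^p$-spaces associated with an arbitrary von Neumann algebra. *Colloques Internat. CNRS* 274, 1979.

[6] D. Henrion, A. Ibrahim and V. Magron. Exact certification for conic optimization over quadratic modules: partitions of unity and recession directions. arXiv:2611.06315, 2026.

[7] R. E. Ladner. The circuit value problem is log space complete for P. *SIGACT News* 7, 1975.

[8] N. H. A. Mai, A. Bhardwaj and V. Magron. The constant trace property in noncommutative optimization. arXiv:2102.02162, 2021.

[9] N. H. A. Mai, J.-B. Lasserre, V. Magron and J. Wang. Exploiting constant trace property in large-scale polynomial optimization. arXiv:2012.08873, 2020.

[10] G. P. McCormick. Computability of global solutions to factorable nonconvex programs: Part I. *Math. Programming* 10, 1976.

[11] A. Mehta, W. Slofstra and Y. Zhao. Positivity is undecidable in tensor products of free algebras. Preprint, 2023.

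[12] D. Olesen and G. K. Pedersen. Some C\*-dynamical systems with a single KMS state. *Math. Scand.* 42, 1978.

[13] E. L. Post. Recursive unsolvability of a problem of Thue. *J. Symbolic Logic* 12, 1947.

[14] B. S. Tsirelson. Quantum analogues of the Bell inequalities. The case of two spatially separated domains. *J. Soviet Math.* 36, 1987.

[15] A. Yurtsever, O. Fercoq and V. Cevher. A conditional-gradient-based augmented Lagrangian framework. *Proc. ICML*, 2019.
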